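\documentclass[a4paper,fleqn,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\id}{id}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\pge}{\succcurlyeq}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Qs}{\widetilde{Q}_\alpha}
\newcommand{\Qr}{Q^\infty_\alpha}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Asymptotic relative submajorization of quantum channels and combs}
\author{Claude}
\date{Autonomous unpublished manuscript}

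\begin{document}
\maketitle

\begin{abstract}
Perry, Vrana and Werner showed that the sandwiched R\'enyi quasi-entropies form the asymptotic spectrum of pairs of quantum states under relative submajorization. We extend this classification to pairs of quantum channels and of quantum combs, in finite dimensions and under the same support condition. The spectral points are exactly the regularized sandwiched quasi-entropies of orders $\alpha\ge1$. They determine the logarithm of the optimal success weight of an $n$-copy transformation up to $O(\log^2n)$. For pairs of states we reduce this remainder to $\log n+O(1)$ and prove that the coefficient of $\log n$ cannot be lowered in general. As applications we obtain the strong converse exponent of relative submajorization between pairs of channels, and we show for states and channels that every rate below the optimal one is achievable with success probability tending to one.
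\end{abstract}

\section{Introduction}

A pair of quantum states can be regarded as a resource for discrimination, and two such pairs are compared by asking whether one channel converts the first into the second \cite{Mat,BST,WWs}. Wang and Wilde \cite{WWc} formulated the dynamical version of this problem, in which one superchannel has to convert a pair of channels into another pair. Its best understood special case is channel discrimination. Fawzi and Fawzi \cite{FF} expressed its strong converse exponent through the regularized sandwiched R\'enyi divergence. The continuity of that divergence at order one was established recently \cite{GJL,WY,SS,ZW}. In discrimination the target pair is classical. When the target consists of quantum channels, one also has to simulate them on all inputs at once.

For states, Perry, Vrana and Werner \cite{PVW} solved the conversion problem in the strong converse regime with the method of asymptotic spectra \cite{Str}. Following Renes \cite{Ren}, say that $(\rho,\sigma)$ relatively submajorizes $(\rho',\sigma')$ if some completely positive trace-nonincreasing map satisfies $T(\rho)\ge\rho'$ and $T(\sigma)\le\sigma'$. Their main theorem identifies the monotones that respect direct sums and tensor products as the sandwiched quasi-entropies $\Qs$ with $\alpha\ge1$. These decide whether the relation holds between $n$th tensor powers once $\rho^{\otimes n}$ is multiplied by an unspecified factor $e^{o(n)}$. Later work treats families of states \cite{BV1,BV2} and sequences more general than tensor powers \cite{Vra}, and Roy \cite{Roy} has classified all additive R\'enyi divergences of faithful states. Extensions of divergences from states to channels were studied axiomatically by Gour \cite{Gou}. To our knowledge, neither the spectrum nor the asymptotic preorder has been determined for quantum channels.

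In this paper we determine both, for channels and more generally for combs, that is, processes with memory and a fixed number $r$ of rounds. All spaces are finite dimensional. A dichotomy $a=(\rho,\sigma)$ is now a pair of unnormalized Choi operators with $\supp\rho\subseteq\supp\sigma$, and the case $r=0$ is the setting of \cite{PVW}. Suppose that a nonnegative function of dichotomies satisfies
\begin{enumerate}[(i)]
\item $f(a\otimes b)=f(a)f(b)$,
\item $f(a\oplus b)=f(a)+f(b)$,
\item $f(1,1)=1$,
\item $f(a)\ge f(b)$ whenever $a$ relatively submajorizes $b$.
\end{enumerate}
Then $f$ is the regularized sandwiched quasi-entropy $\Qr$ of some order $\alpha\ge1$, and each $\Qr$ has these properties (Theorem~\ref{thm:spectrum}). We do not remove the regularization.

The resulting characterization of the asymptotic preorder is quantitative. Let $\kappa_n$ be the smallest factor by which $\rho^{\otimes n}$ must be multiplied for $n$ copies of $a$ to submajorize $n$ copies of $b$, and let $R=\sup_{\alpha\ge1}\frac1\alpha\log(\Qr(b)/\Qr(a))$. We prove that
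\begin{align}
nR&\le\log\kappa_n\le nR+O(\log^2n)&&\text{for channels and combs,}\label{eq:intro1}\\
nR&\le\log\kappa_n\le nR+\log n+O(1)&&\text{for states}\label{eq:intro2}
\end{align}
(Theorems~\ref{thm:preorder} and~\ref{thm:linear}). No smaller multiple of $\log n$ works in \eqref{eq:intro2} for all pairs of states (Theorem~\ref{thm:optimal}). We do not know whether the remainder in \eqref{eq:intro1} is optimal. The rate formula of \cite{PVW} guarantees only a success probability $e^{-o(n)}$, and its authors expected that the probability can be made to tend to one. We confirm this at every rate below the optimal one, for states and for channels (Theorem~\ref{thm:one}).

The proof in \cite{PVW} reduces quantum pairs to classical ones by pinching, which is in general not an allowed operation on the Choi operator of a channel. We replace it by a one-shot comparison theorem. If $a$ is at least as good as $b$ in binary hypothesis testing, then $a$ submajorizes $b$ up to a factor that is quadratic in the max-relative entropy of $b$ and independent of all dimensions (Theorem~\ref{thm:oneshot}). Two known ideas enter its proof. One is the passage from a testing bound to an approximation of Stinespring dilations, which is used in recent proofs of the channel Stein lemma; see \cite[Lemma~6]{GJL2}. The other is the telescoping argument in the fundamental lemma of real interpolation \cite[Section~3.3]{BL}.

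Section~\ref{sec:prelim} recalls the necessary facts about semirings and combs. Section~\ref{sec:dich} constructs the semiring and proves the one-shot theorem. Section~\ref{sec:spec} classifies the spectral points, and Section~\ref{sec:over} proves \eqref{eq:intro1} and \eqref{eq:intro2}. Section~\ref{sec:rates} derives exponents and rates.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural unless a base is shown.

\subsection{Preordered semirings}

We use the terminology of \cite{PVW}. A preordered semiring is a commutative semiring with a preorder $\pge$ that is preserved by addition and multiplication and satisfies $1\pge0$. An element $u\pge1$ is power universal if each $a\ne0$ satisfies $u^k\pge a$ and $u^ka\pge1$ for some $k$. One writes $a\gtrsim b$ if $u^{k_n}a^n\pge b^n$ for a sequence $k_n=o(n)$. The spectral points are the monotone semiring homomorphisms into $\mathbb{R}_{\ge0}$, and they form the asymptotic spectrum $\Delta$.

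A state dichotomy is a pair of positive semidefinite operators with $\supp\rho\subseteq\supp\sigma$, where $\rho=0$ is allowed only if $\sigma=0$. It is classical if the two operators commute. We use the following result, in which the operations are the direct sum and the tensor product.

\begin{theorem}[{\cite[Section~4]{PVW}}]\label{thm:PVW}
Under relative submajorization, the spectral points of the semiring of state dichotomies, and those of its classical subsemiring, are
\[
\Qs(\rho,\sigma)=\Tr\big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha,\qquad\alpha\ge1.
\]
If the condition $T(\sigma)\le\sigma'$ is replaced by equality, there is one further spectral point, $\Tr\sigma$.
\end{theorem}

\subsection{Combs and tests}

Fix $r\ge0$. A \emph{system} is a list of Hilbert spaces $B_0,A_1,B_1,\dots,A_r,B_r$, called wires, with tensor product $\Hs$. It describes a device that emits $B_0$ and then, in round $k$, receives $A_k$ and returns $B_k$. A \emph{comb} \cite{GW,CDP} is the last member $\Gamma=\Gamma_r$ of a sequence of positive semidefinite operators $\Gamma_k$ on $B_0A_1\cdots B_k$ with
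\[
\Tr\Gamma_0=1,\qquad\Tr_{B_k}\Gamma_k=\Gamma_{k-1}\otimes I_{A_k}.
\]
If only $B_0$ is nontrivial, combs are states. If only $A_1$ and $B_1$ are nontrivial, they are Choi operators of channels.

A \emph{test} is an operator $0\le\Pi\le W_r\otimes I_{B_r}$, where $W_0=1$ and the operators $W_k\ge0$ on $B_0A_1\cdots A_k$ satisfy
\[
\Tr_{A_k}W_k\le W_{k-1}\otimes I_{B_{k-1}}.
\]
Tests describe interactive experiments with the device, and $\Tr\Pi\Gamma$ is the probability of acceptance. They form a compact convex set containing $I/\dim\Hs$. By the duality theorem of Gutoski and Watrous \cite{GW}, every $X\ge0$ satisfies
\begin{equation}\label{eq:norm}
\norm X:=\max_{\Pi\text{ test}}\Tr\Pi X=\min\{t: X\le t\Gamma\text{ for some comb }\Gamma\}.
\end{equation}
This is the trace for states and the diamond norm for completely positive maps. Schatten norms will carry a subscript.

The product of two systems is formed wire by wire. If two systems differ only in $B_0$, their sum has first wire $B_0\oplus B_0'$ and the same other wires.

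\begin{lemma}\label{lem:norm}
Let all operators $X,X',\Pi$ below be positive semidefinite.
\begin{enumerate}[(i)]
\item\label{it:polar} $\Pi$ is a test if and only if $\Tr\Pi X\le\norm X$ for all $X$.
\item Tensor products of tests are tests, and $\norm{X\otimes X'}=\norm X\norm{X'}$.
\item\label{it:iso} Conjugation by a tensor product of isometries of the wires, or by its adjoint, does not increase $\norm\cdot$.
\item\label{it:block} If $X$ acts on a sum of two systems and has diagonal blocks $X_1,X_2$, then $\norm{X_1}+\norm{X_2}\le\norm X$. Equality holds if $X=X_1\oplus X_2$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\Pi$ is not a test, separate it from the closed convex set of Hermitian operators lying below some test. The separating operator is positive semidefinite, which proves (i). The conditions defining tests and combs are preserved by tensor products, so the two expressions in \eqref{eq:norm} give (ii). The conjugations in (iii) map tests to tests, as one sees by conjugating each $W_k$. For (iv), the direct sum of two tests is a test, with operators $W_k\oplus W_k'$ for $k\ge1$. The case of equality follows from (iii) and subadditivity.
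\end{proof}

\section{Dichotomies of processes and their transformations}\label{sec:dich}

In this section we construct the semiring and compare its preorder with binary hypothesis testing.

\begin{definition}
A completely positive map $T$ between the operators on two systems is \emph{admissible} if $\norm{(T\otimes\id)(X)}\le\norm X$ for every auxiliary system and every $X\ge0$.
\end{definition}

Between states, the admissible maps are the completely positive trace-nonincreasing ones. Between channels they include every pre- and postprocessing by such maps with a quantum memory. In both cases admissibility follows by completing the map to one that preserves combs and using \eqref{eq:norm}.

Admissible maps are closed under composition, convex combination and tensor product. By Lemma~\ref{lem:norm}\ref{it:block}, if $T_1$ and $T_2$ are admissible, so are $X\mapsto T_1(X_1)\oplus T_2(X_2)$ and $X\mapsto T_1(X_1)+T_2(X_2)$, whenever they are defined. Finally, let $\Pi$ be a test and let $\tau\ge0$ satisfy $\norm\tau\le1$. Then
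\begin{equation}\label{eq:tp}
X\mapsto\Tr(\Pi X)\,\tau
\end{equation}
is admissible, because its extension sends $X\ge0$ to an operator of norm $\norm\tau\max_{\Pi'}\Tr(\Pi\otimes\Pi')X\le\norm X$. This map runs an experiment on the given device and, upon acceptance, operates a new device that succeeds with Choi operator $\tau$. The transformations that we construct between general dichotomies are convex combinations of the maps \eqref{eq:tp}.

\begin{definition}
A \emph{dichotomy} is a pair $a=(\rho,\sigma)$ of positive semidefinite operators on a system with $\supp\rho\subseteq\supp\sigma$, where $\rho=0$ only if $\sigma=0$. It is \emph{normalized} if both operators are combs. We write $a\pge b=(\rho',\sigma')$ if an admissible map satisfies
\[
T(\rho)\ge\rho',\qquad T(\sigma)\le\sigma'.
\]
\end{definition}

For channels these are inequalities in the completely positive order. We identify two dichotomies if admissible maps take each of them exactly to the other, and denote the set of classes by $\D_r$. By Lemma~\ref{lem:norm}\ref{it:iso}, enlarging a wire does not change the class. The product $ab$ is the componentwise tensor product. The sum $a+b$ is the componentwise direct sum, taken after enlarging the wires other than $B_0$ until they agree. The closure properties above show that these operations are well defined and make $\D_r$ a preordered semiring. It contains the state dichotomies, with their usual preorder, and in particular the pairs $(p,q)$ of positive numbers.

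For nonzero $a$ and $b$ define the \emph{overhead}
\[
\kappa(a,b)=\inf\{t>0:(t,1)a\pge b\}.
\]
It is finite, as a small multiple of $X\mapsto\Tr(X)\sigma'$ shows. Hence $(2,1)$ is power universal, and $a\gtrsim b$ holds if and only if $\kappa(a^n,b^n)\le e^{o(n)}$.

For $a\ne0$ put
\[
\lambda(a)=\min\{t:\rho\le t\sigma\},\qquad L(a)=1+\Big\lfloor\log_2\frac{\lambda(a)\norm\sigma}{\norm\rho}\Big\rfloor.
\]
Then $L(a)\ge1$ and $L(ab)\le L(a)+L(b)$. For a normalized dichotomy, $L(a)-1$ is the integer part of the max-relative entropy in bits. The \emph{testing curve} of $a$ is
\[
g_a(q)=\max\{\Tr\Pi\rho:\Pi\text{ a test},\ \Tr\Pi\sigma\le q\},\qquad q>0.
\]
It is positive, nondecreasing and concave, so $g_a(q)/q$ is nonincreasing. It equals $\norm\rho$ for $q\ge\norm\sigma$. It equals $\lambda(a)q$ for small $q$, by a rank one test in $\supp\sigma\cap\ker(\lambda(a)\sigma-\rho)$. Product tests give $g_{ab}(qq')\ge g_a(q)g_b(q')$. By Lemma~\ref{lem:norm}\ref{it:polar}, the adjoint of an admissible map sends tests to tests, so $a\pge b$ implies $g_a\ge g_b$.

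We now work towards a converse of the last implication. The first lemma is a version of \cite[Lemma~6]{GJL2} for combs.

\begin{lemma}\label{lem:split}
Let $a\ne0$, $q>0$ and $p=g_a(q)$. There are operators $y,z$ with
\[
\rho^{1/2}=y+z,\qquad yy^*\le\frac pq\,\sigma,\qquad\norm{zz^*}\le p.
\]
\end{lemma}
\begin{proof}
Let $K$ be the set of Hermitian operators lying below some $Z+t\sigma$ with $Z\ge0$, $t\ge0$ and $\norm Z+tq\le p$. It is closed and convex. If $\rho\notin K$, there is a nonzero $\Pi\ge0$ with $\Tr\Pi\rho>\sup_{X\in K}\Tr\Pi X$. The supremum is positive, and we scale it to $p$. Then $\Tr\Pi Z\le\norm Z$ for all $Z\ge0$, and $\Tr\Pi\sigma\le q$. So $\Pi$ is a test contradicting the definition of $p$.

Thus $\rho\le Y:=Z+t\sigma$ with $\norm Z\le p$ and $t\le p/q$. Take $y=t\sigma Y^{-1}\rho^{1/2}$ and $z=ZY^{-1}\rho^{1/2}$, with the inverse on the support. Then $zz^*\le ZY^{-1}Z\le Z$, and likewise $yy^*\le t\sigma$.
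\end{proof}

For $a\neq0$ and $L=L(a)$, choose $q_1<\dots<q_L$ such that
\begin{equation}\label{eq:scales}
p_l:=g_a(q_l)=2^{-l}\lambda(a)q_l.
\end{equation}
This is possible because $g_a(q)/q$ decreases continuously from $\lambda(a)$ to $0$. Since $2^{-L}\lambda(a)<\norm\rho/\norm\sigma$, we have $q_L>\norm\sigma$ and $p_L=\norm\rho$.

\begin{proposition}\label{prop:model}
There are operators $\tau_l\ge0$ with
\[
\norm{\tau_l}\le1,\qquad q_l\tau_l\le\sigma,\qquad\rho\le6L\sum_{l=1}^Lp_l\tau_l.
\]
Consequently the classical dichotomy $\overline a=\sum_l(p_l/L,q_l/L)$ satisfies
\begin{equation}\label{eq:model}
(6L^2,1)\,\overline a\pge a\pge\overline a.
\end{equation}
\end{proposition}
\begin{proof}
For $0<l<L$ let $y_l,z_l$ be given by Lemma~\ref{lem:split} at $q_l$. Put $y_0=z_L=\rho^{1/2}$ and $z_0=y_L=0$. The operators
\[
\xi_l=y_{l-1}-y_l=z_l-z_{l-1}\qquad(1\le l\le L)
\]
add up to $\rho^{1/2}$, so $\rho\le L\sum_l\xi_l\xi_l^*$. The first expression for $\xi_l$ gives
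\[
\xi_l\xi_l^*\le2y_{l-1}y_{l-1}^*+2y_ly_l^*\le6(p_l/q_l)\sigma.
\]
The second gives $\norm{\xi_l\xi_l^*}\le4p_l$. Hence $\tau_l=\xi_l\xi_l^*/(6p_l)$ has the stated properties.

Preparing $\tau_l$ from the letter $l$ gives the first relation in \eqref{eq:model}. The second is realized by $X\mapsto\frac1L\sum_l\Tr(\Pi_lX)|l\rangle\langle l|$, where $\Pi_l$ is an optimal test at $q_l$.
\end{proof}

\begin{theorem}\label{thm:oneshot}
Let $a,b\in\D_r$ be nonzero and let $\gamma=\sup_{q>0}g_b(q)/g_a(q)$.
\begin{enumerate}[(i)]
\item $\gamma\le\kappa(a,b)\le6L(b)^2\gamma$.
\item If $a$ and $b$ are state dichotomies, then $\kappa(a,b)\le36L(b)\gamma$.
\item If $a$ is a state dichotomy and $b$ is classical, then $\kappa(a,b)\le36\gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}
The lower bound is the monotonicity of testing curves. For the upper bounds rescale $\rho$ so that $\gamma=1$, and let $L,p_l,q_l,\tau_l$ be the data of $b=(\rho',\sigma')$. Choose tests with $\Tr\Pi_l\rho=p_l$ and $\Tr\Pi_l\sigma\le q_l$. The map $T(X)=\frac1L\sum_l\Tr(\Pi_lX)\tau_l$ proves (i).

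For (ii) and (iii) we may assume $\sigma'>0$. Let $l_1=1$, and let $l_{k+1}$ be the least $l$ with $p_l\ge9p_{l_k}$, as long as there is one. This selects $m\le L$ indices. Put
\[
P_k=p_{l_k},\qquad Q_k=q_{l_k},\qquad s_k=2P_k/Q_k=2^{1-l_k}\lambda(b).
\]
Both $P_k$ and $Q_k$ grow by a factor of at least $9$ in each step.

\emph{Preparation.} Let $K$ be the compact convex set of tuples of operators with $\sum_k\xi_k=\rho'^{1/2}$ and $\Tr\xi_k\xi_k^*\le9P_k$. We claim that some element of $K$ satisfies
\begin{equation}\label{eq:prep}
\sum_k\xi_k\xi_k^*/s_k\le\sigma'.
\end{equation}
We use a minimax argument in the manner of \cite{ABJT}. Fix a density operator $Y$ and an eigenbasis of it. Let $E_k$ project onto the basis vectors $v$ with $\langle v|\rho'|v\rangle/\langle v|\sigma'|v\rangle\in(s_{k+1},s_k]$, where $s_{m+1}=-\infty$. Since $s_1=\lambda(b)$, these projections sum to $I$.

Suppose $k<m$ and $E_k\ne0$, and let $l=l_{k+1}-1$. Then $\Tr E_k\rho'/\Tr E_k\sigma'>p_l/q_l$. This forces $\Tr E_k\sigma'<q_l$, and so $\Tr E_k\rho'\le p_l<9P_k$. Also $\Tr E_m\rho'\le p_L<9P_m$. Therefore $\xi_k=E_k\rho'^{1/2}$ defines an element of $K$. By the choice of $E_k$, it satisfies
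\[
\Tr Y\Big(\sum_k\xi_k\xi_k^*/s_k-\sigma'\Big)\le0.
\]
This expression is convex in the tuple and linear in $Y$, so the minimax theorem gives \eqref{eq:prep}. Every element of $K$ satisfies $\rho'\le L\sum_k\xi_k\xi_k^*$. If $b$ is classical, a common eigenbasis of $\rho'$ and $\sigma'$ gives \eqref{eq:prep} directly, with $\rho'=\sum_k\xi_k\xi_k^*$.

\emph{Measurement.} We perform the selected tests one after another. Put $C_k=(I-\Pi_{l_k})^{1/2}$ and $V_k=\Pi_{l_k}^{1/2}C_{k-1}\cdots C_1$, so that $\sum_kV_k^*V_k\le I$. We have $(I-C_j)^2\le\Pi_{l_j}$ and
\[
I-C_{k-1}\cdots C_1=\sum_{j<k}C_{k-1}\cdots C_{j+1}(I-C_j).
\]
Hence every $X\ge0$ satisfies
\[
\norm{(V_k-\Pi_{l_k}^{1/2})X^{1/2}}_2\le\sum_{j<k}(\Tr\Pi_{l_j}X)^{1/2}.
\]
The right side is at most $\frac12\sqrt{P_k}$ for $X=\rho$ and at most $\frac12\sqrt{Q_k}$ for $X=\sigma$. Thus $\Tr V_k\rho V_k^*\ge P_k/4$ and $\Tr V_k\sigma V_k^*\le9Q_k/4$. The trace-nonincreasing map
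\[
T(X)=\sum_k\Tr(V_kXV_k^*)\frac{\xi_k\xi_k^*}{9P_k}
\]
has $T(\sigma)\le\sigma'$ by \eqref{eq:prep}, and $T(\rho)\ge\frac1{36}\sum_k\xi_k\xi_k^*$. This proves (ii) and (iii).
\end{proof}

\begin{proposition}
Whatever the constant factor, the exponent of $L(b)$ cannot be lowered in Theorem~\ref{thm:oneshot}(ii), nor in Theorem~\ref{thm:oneshot}(i) when $r\ge1$.
\end{proposition}
\begin{proof}
Let $\beta\ge4$ and let all indices run from $1$ to $m$. The target is the state dichotomy with $\rho'=|\xi\rangle\langle\xi|$, $\xi=\sum_k\beta^{k/2}|k\rangle$ and $\sigma'=\operatorname{diag}(\beta^{2k})$. It has $L(b)\le1+m\log_2\beta$. The source has $\rho=\operatorname{diag}(\beta^l)$ and $\sigma=\operatorname{diag}(\beta^{2l})$. We place it either on the wire $B_0$ or on the wire $A_1$, with the other wires trivial.

Splitting $\xi$ according to whether $\beta^{2k}\le q$ gives
\[
g_b(q)\le2\sum_k\min\{\beta^k,q\beta^{-k}\}\le6\max_k\min\{\beta^k,q\beta^{-k}\}\le6g_a(q).
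\]
Let $T$ be admissible with $T(\sigma)\le\sigma'$, and put $\omega_l=T(|l\rangle\langle l|)$ and $w_l=\Tr\omega_l$. Then $\langle k|\omega_l|k\rangle\le\min\{w_l,\beta^{2(k-l)}\}$. For $\eta=\sum_k\beta^{-k/2}|k\rangle$ we obtain
\[
\langle\eta|\omega_l|\eta\rangle^{1/2}\le\sum_{k<l}\beta^{k/2-l}+\sqrt{w_l}\sum_{k\ge l}\beta^{-k/2}\le2\beta^{-l/2}\big(\beta^{-1/2}+\sqrt{w_l}\big).
\]
Hence $\langle\eta|T(\rho)|\eta\rangle\le8(m/\beta+\sum_lw_l)$, whereas $\langle\eta|\rho'|\eta\rangle=m^2$. On $B_0$ we have $w_l\le1$, and $\beta=4$ gives $\kappa\ge m/10$. On $A_1$ we have $\sum_lw_l\le\norm I=1$, and $\beta=m\ge4$ gives $\kappa\ge m^2/16$.
\end{proof}

\section{Spectral points}\label{sec:spec}

In this section we use \eqref{eq:model} to show that each classical spectral point has exactly one extension to $\D_r$. For $\alpha\ge1$ define
\[
Q_\alpha(a)=\sup_{\Pi\text{ test}}\Qs(\Pi^{1/2}\rho\Pi^{1/2},\Pi^{1/2}\sigma\Pi^{1/2}),\qquad\Qr(a)=\lim_{n\to\infty}Q_\alpha(a^n)^{1/n},
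\]
where $\Qs=0$ if its first argument vanishes. The limit exists by supermultiplicativity, and \eqref{eq:sandwich} below shows that it is finite. On state dichotomies both quantities equal $\Qs$. For two channels, $\frac1{\alpha-1}\log\Qr$ is the regularized sandwiched R\'enyi divergence of \cite{FF}.

\begin{lemma}\label{lem:mono}
$Q_\alpha$ and $\Qr$ are monotone under $\pge$.
\end{lemma}
\begin{proof}
Let $T$ realize $a\pge b$ and have Kraus operators $K_i$. Given a test $\Pi'$ for $b$, let $\Pi=T^*(\Pi')$ and $M_i=\Pi'^{1/2}K_i\Pi^{-1/2}$. Then $\Pi$ is a test and $\sum_iM_i^*M_i\le I$. Since $\Pi'^{1/2}K_i$ vanishes on $\ker\Pi$,
\[
\Pi'^{1/2}T(X)\Pi'^{1/2}=\sum_iM_i\Pi^{1/2}X\Pi^{1/2}M_i^*.
\]
The monotonicity of $\Qs$ gives $Q_\alpha(a)\ge Q_\alpha(b)$. Apply this to $a^n\pge b^n$.
\end{proof}

\begin{theorem}\label{thm:spectrum}
For every $r\ge0$, $\Delta(\D_r,\pge)=\{\Qr:\alpha\ge1\}$.
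\end{theorem}
\begin{proof}
By definition, $\Qr(a^n)=\Qr(a)^n$ and $\Qr((t,1)a)=t^\alpha\Qr(a)$. So for classical $d$, Lemma~\ref{lem:mono} gives
\begin{equation}\label{eq:sandwich}
(t,1)d\pge a\pge d\quad\Longrightarrow\quad\Qs(d)\le\Qr(a)\le t^\alpha\Qs(d).
\end{equation}
Let $a,b\ne0$ and $t_n=6n^2\max\{L(a),L(b)\}^2$, so that $t_n^{1/n}\to1$.

Take $d=\overline{a^n}\cdot\overline{b^n}$. By \eqref{eq:model} and \eqref{eq:sandwich}, both $\Qr(ab)^n$ and $\Qr(a)^n\Qr(b)^n$ lie between $\Qs(d)$ and $t_n^{2\alpha}\Qs(d)$. Taking $n$th roots proves multiplicativity.

Next take $d=\sum_k\binom nk\overline{a^kb^{n-k}}$. Then $(t_n,1)d\pge(a+b)^n\pge d$. Both $\Qr(a+b)^n$ and
\[
\sum_k\binom nk\Qr(a^kb^{n-k})=\big(\Qr(a)+\Qr(b)\big)^n
\]
lie between $\Qs(d)$ and $t_n^\alpha\Qs(d)$. This proves additivity, so $\Qr$ is a spectral point.

Conversely, let $f$ be a spectral point. By Theorem~\ref{thm:PVW} it agrees with some $\Qs$ on classical dichotomies, and in particular $f(t,1)=t^\alpha$. By \eqref{eq:model}, both $f(a)^n$ and $\Qr(a)^n$ lie between $\Qs(\overline{a^n})$ and $t_n^\alpha\Qs(\overline{a^n})$. Hence $f=\Qr$.
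\end{proof}

For channels, the multiplicativity of $\Qr$ was already known as a consequence of the chain rule of \cite{FF}; see \cite{FGW}.

\begin{remark}
Most of \cite{PVW} is written for the preorder $\pge_=$ that requires $T(\sigma)=\sigma'$. Its spectral points on $\D_r$ are the $\Qr$ together with $a\mapsto\norm\sigma$. These are all monotone homomorphisms. Conversely, let $f$ be a spectral point for $\pge_=$.

Suppose that $f$ equals $\Qs$ on classical dichotomies, and let $T$ realize $a\pge b\ne0$. Then $a+(\epsilon,\norm{\sigma'})\pge_=b$, because the new summand can supply $\sigma'-T(\sigma)$. Letting $\epsilon\to0$ shows that $f$ is monotone under $\pge$, so $f=\Qr$. Otherwise $f$ equals $\Tr\sigma$ on classical dichotomies. For every positive definite test we have $(\lambda(a)\norm\sigma,\norm\sigma)\pge_=a\pge_=(\Tr\Pi\rho,\Tr\Pi\sigma)$, and therefore $f(a)=\norm\sigma$.
\end{remark}

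\section{The asymptotic preorder and its overhead}\label{sec:over}

We now show that the spectral points characterize $\gtrsim$, with explicit remainders. It is convenient to use the parameter $\theta=1-1/\alpha$. For nonzero dichotomies put
\begin{gather*}
\psi_a(\theta)=\frac1\alpha\log\Qr(a)\quad(0\le\theta<1),\qquad\psi_a(1)=\log\lambda(a),\\
R(a,b)=\max_{0\le\theta\le1}\big(\psi_b(\theta)-\psi_a(\theta)\big).
\end{gather*}
Then $\psi_{ab}=\psi_a+\psi_b$ and $\psi_a(0)=\log\norm\rho$. With $w_\theta(a)=\max_qg_a(q)q^{-\theta}$ we have
\begin{equation}\label{eq:weak}
w_\theta(a)\le e^{\psi_a(\theta)}\le6L(a)^2w_\theta(a).
\end{equation}
For $\theta<1$ the first inequality follows from $a\pge(g_a(q),q)$. The second follows from \eqref{eq:model} and $\Qs(\overline a)=\frac1L\sum_l(p_lq_l^{-\theta})^\alpha$. For $\theta=1$ we have $w_1=\lambda$.

The maximum defining $w_\theta(a)$ can be restricted to a compact interval independent of $\theta$, so $\log w_\theta(a)$ is convex and continuous in $\theta$. By \eqref{eq:weak}, $\frac1n\log w_\theta(a^n)$ converges uniformly to $\psi_a(\theta)$. Hence $\psi_a$ is convex and continuous on $[0,1]$.

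\subsection{Channels and combs}

By \eqref{eq:weak}, $g_a(q)\le G_a(q):=\min_\theta e^{\psi_a(\theta)}q^\theta$. For large powers this bound is almost attained at every $q$.

\begin{proposition}\label{prop:curve}
For $a\ne0$ and $n\ge1$ we have $g_{a^n}\ge e^{-\epsilon_n(a)}G_{a^n}$, where
\[
\epsilon_n(a)=L(a)\log2+4\lceil\log_2n\rceil\log\big(6n^2L(a)^2\big).
\]
\end{proposition}
\begin{proof}
Let
\[
F(x)=\min_\theta(\psi_a(\theta)+\theta x),\qquad F_n(x)=\tfrac1n\log g_{a^n}(e^{nx}),\qquad d_n=n\sup_x\big(F(x)-F_n(x)\big).
\]
The function $F$ is concave with slopes in $[0,1]$. Moreover $F_n\le F$, with equality for large $|x|$. Concavity of $g_a$ gives $g_a(q)\ge\norm\rho\min\{1,q/\norm\sigma\}\ge2^{-L(a)}G_a(q)$, so $d_1\le L(a)\log2$.

For $n\ge2$ put $m=\lfloor n/2\rfloor$, $k=n-m$ and $\delta=\log(6n^2L(a)^2)$. It suffices to prove $d_n\le d_k+4\delta$. Product tests give
\begin{equation}\label{eq:super}
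nF_n(x)\ge mF_m(y)+kF_k(x')\qquad\text{whenever }nx=my+kx'.
\end{equation}
Consider the closed set $S=\{y:F_m(y)\ge F(y)-\delta/m\}$. If $x\in S$, take $y=x'=x$ in \eqref{eq:super}.

Otherwise $x$ lies in a bounded component $(y_1,y_2)$ of the complement of $S$. Let $\theta$ be the slope of the chord of $F$ over this interval, and put $\phi(y)=F(y)-\theta y\le\psi_a(\theta)$. By \eqref{eq:weak} for $a^m$, some $y_0$ satisfies $F_m(y_0)-\theta y_0\ge\psi_a(\theta)-\delta/m$. This point belongs to $S$, so it is outside $(y_1,y_2)$. Since $\phi$ is concave and $\phi(y_1)=\phi(y_2)$, we conclude that
\[
\phi(y)\ge\phi(y_0)\ge\psi_a(\theta)-\delta/m\qquad\text{for all }y\in[y_1,y_2].
\]
Let $y$ be an endpoint nearest to $x$. Then $x'=x+\frac mk(x-y)$ lies in $[y_1,y_2]$, and \eqref{eq:super} yields
\begin{align*}
nF_n(x)&\ge mF(y)+kF(x')-\delta-d_k\\
&\ge n(\psi_a(\theta)+\theta x)-\tfrac nm\delta-\delta-d_k\ge nF(x)-4\delta-d_k.\qedhere
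\end{align*}
\end{proof}

\begin{theorem}\label{thm:preorder}
For all nonzero $a,b\in\D_r$ and $n\ge1$,
\begin{equation}\label{eq:main}
0\le\log\kappa(a^n,b)-R(a^n,b)\le\epsilon_n(a)+\log\big(6L(b)^2\big).
\end{equation}
In particular, $0\le\log\kappa(a^n,b^n)-nR(a,b)\le O(\log^2n)$, with a constant depending only on $L(a)$ and $L(b)$, and
\[
a\gtrsim b\iff\Qr(a)\ge\Qr(b)\text{ for all }\alpha\ge1.
\]
If $R(a,b)<0$, then $a^n\pge b^n$ for all large $n$.
\end{theorem}
\begin{proof}
If $(t,1)a^n\pge b$, then $\log t+\psi_{a^n}\ge\psi_b$ by Lemma~\ref{lem:mono} and continuity. This is the lower bound. For the upper bound, Proposition~\ref{prop:curve} gives
\[
g_b\le G_b\le e^{R(a^n,b)}G_{a^n}\le e^{R(a^n,b)+\epsilon_n(a)}g_{a^n},
\]
and Theorem~\ref{thm:oneshot}(i) applies. The remaining statements follow on replacing $b$ by $b^n$, since $L(b^n)\le nL(b)$.
\end{proof}

\subsection{States}

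For states the overhead exceeds $e^{nR}$ by at most a linear factor.

\begin{theorem}\label{thm:linear}
For any nonzero state dichotomies $a,b$ there is a constant $C$ such that for all $n\ge1$,
\[
e^{nR(a,b)}\le\kappa(a^n,b^n)\le Cn\,e^{nR(a,b)}.
\]
\end{theorem}

The proof loses a factor $\sqrt n$ in measuring the source and another in preparing the target. We begin with a lower bound of Bahadur--Rao type \cite{BR} that remains uniform when the variance degenerates.

\begin{lemma}\label{lem:prob}
Let $M\ge1$ and $0\le\theta<1$. Let $S$ be a sum of $n$ independent copies of a centered random variable $\zeta$ with $(1-\theta)|\zeta|\le M$ and $\E\zeta^8\le M$. Then
\[
\Lambda:=\sup_{s\le0}e^s\,\E[e^{-\theta S};S\ge s]\ge\frac c{1+\theta\sqrt n},
\]
where $c>0$ depends only on $M$.
\end{lemma}
\begin{proof}
Constants $c,C$ in this proof depend only on $M$. Let $v=\E\zeta^2\le M$ and $V=nv$. If $V\le1$, take $s=-2$ and use Chebyshev's inequality.

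Assume $V>1$ and put $h=\max\{1,(\E\zeta^4/v)^{1/2}\}$. Then $\E|\zeta|^3\le hv$ and $h\le M/(1-\theta)$. H\"older's inequality gives $(\E\zeta^4)^3\le v^2M$, so $h^6\le Mn$. Using one bound on $h$ for $\theta\le\frac12$ and the other for $\theta>\frac12$, we get
\begin{equation}\label{eq:h}
h^3\le C(1+\theta\sqrt n).
\end{equation}
Let $\ell=\min\{1/\theta,\sqrt V\}$ and $J=[-140h,\ell]$.

First, $\Lambda\ge c\,\Prob(S\in J)/h$. If $\theta\le\frac12$, then $h\le2M$ and we take $s=-140h$. If $\theta>\frac12$, some interval $[t,t+1]$ with $t\in J$ has probability at least $\Prob(S\in J)/(143h)$. We then take $s=\min\{t,0\}$, for which $s-\theta(t+1)\ge-140M-3$.

It remains to show $\Prob(S\in J)\ge ch/(1+\theta\sqrt n)$. Suppose that $\sqrt V\ge20h$. The standard normal density exceeds $\frac15$ on $[-1,1]$, and the Berry--Esseen error at each endpoint is at most $h/\sqrt V$. Therefore
\[
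\Prob(-20h\le S\le\ell)\ge\frac{2h+\ell/5}{\sqrt V}.
\]
The first term suffices for $\theta>\frac12$. The second suffices for $\theta\le\frac12$, where $h\le2M$.

Suppose instead that $\sqrt V<20h$. Then $\E S^4\le h^2V+3V^2\le35^2h^2V$. H\"older's inequality gives $\E|S|\ge V^{3/2}(\E S^4)^{-1/2}\ge V/(35h)$. Since $S$ is centered, its negative part has mean at least $V/(70h)$. The event $S<-140h$ contributes at most $V/(140h)$ to that mean. Hence $\Prob(-140h\le S\le0)\ge(140h)^{-2}$, and \eqref{eq:h} finishes the proof.
\end{proof}

The next two lemmas use the following notation for a nonzero state dichotomy $(\rho,\sigma)$, restricted to $\supp\sigma$. Write
\[
X_\theta=\sigma^{-\theta/2}\rho\sigma^{-\theta/2}=\sum_ix_i|v_i\rangle\langle v_i|,\qquad u_i=\sigma^{\theta/2}v_i,
\]
with orthonormal $v_i$ and $x_1\ge x_2\ge\dots>0$. Then $e^{\psi(\theta)}=\norm{X_\theta}_\alpha$ and $\rho=\sum_ix_i|u_i\rangle\langle u_i|$. As in \cite{TH}, we group the eigenvalues of $\sigma$ geometrically: $P_k$ is its spectral projection for $(e^{k-1},e^k]$.

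\begin{lemma}\label{lem:source}
Let $a\ne0$ be a state dichotomy. Then $\psi=\psi_a$ is smooth on $[0,1]$, and there is $c>0$ such that for all $n\ge1$ and $\theta\in[0,1]$,
\[
g_{a^n}(q)\ge\frac{c\,e^{n\psi(\theta)}q^\theta}{1+\theta\sqrt n}\qquad\text{at }q=e^{-n\psi'(\theta)}.
\]
\end{lemma}
\begin{proof}
The family $X_\theta$ is Hermitian and analytic in $\theta\in\mathbb R$, with constant rank. By Rellich's theorem \cite[Section~II.6]{Kat}, its nonzero eigenvalues can be labelled as $\exp(m_i+(1-\theta)f_i(\theta))$, with constants $m_i$ and analytic $f_i$. With $m=\max_im_i$,
\[
\psi(\theta)=m+(1-\theta)\log\sum_i\exp\Big(f_i(\theta)-\frac{m-m_i}{1-\theta}\Big).
\]
This is smooth up to $\theta=1$. By continuity it suffices to prove the estimate for $\theta<1$.

Let $\omega=X_\theta^\alpha/\Tr X_\theta^\alpha$, with eigenvalues $\omega_i$, and let $\sigma=\sum_js_j|e_j\rangle\langle e_j|$. Differentiating $\psi=(1-\theta)\log\Tr X_\theta^\alpha$ gives $\psi'(\theta)=\Tr\omega(\log\omega-\log\sigma)$. This is the mean of $Z=\log(\omega_i/s_j)$ under the Nussbaum--Szko{\l}a distribution $\omega_i|\langle e_j|v_i\rangle|^2$ \cite{NS}.

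We use a variant of Li's test \cite{Li}. For $l\in\mathbb R$ let $\Pi$ project onto the span of the vectors $P_ku_i$ with $e^k\le e^{1-l}\omega_i$. It commutes with every $P_k$, and counting dimensions gives
\[
\Tr\Pi\sigma\le\sum_i\ \sum_{k:\,e^k\le e^{1-l}\omega_i}e^k\le5e^{-l}.
\]
If $s_j\le e^{-l}\omega_i$, the block $k$ containing $s_j$ is included for that $i$. Since $x_i=e^{\psi(\theta)}\omega_i^{1-\theta}$,
\[
\Tr\Pi\rho\ge\sum_{i,j:\,s_j\le e^{-l}\omega_i}x_is_j^\theta|\langle e_j|v_i\rangle|^2=e^{\psi(\theta)}\E[e^{-\theta Z};Z\ge l].
\]

Apply these bounds to $a^n$ with product eigenbases and $l=n\psi'(\theta)+s$, where $s\le0$. Let $S$ be a sum of $n$ independent copies of $\zeta=Z-\E Z$. Concavity of the testing curve yields
\[
g_{a^n}(q)\ge\tfrac15e^sg_{a^n}(5e^{-s}q)\ge\tfrac15e^{n\psi(\theta)}q^\theta\,e^s\,\E[e^{-\theta S};S\ge s].
\]
The $x_i$ stay in a compact subset of $(0,\infty)$ as $\theta$ varies, so $(1-\theta)|\zeta|$ is bounded uniformly in $\theta$. So is $\E\zeta^8$, because $t|\log t|^8$ is bounded on $(0,1]$. Lemma~\ref{lem:prob} now applies.
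\end{proof}

\begin{lemma}\label{lem:target}
Let $b\ne0$ be a state dichotomy for which $N$ of the projections $P_k$ are nonzero, and let $J\ge1$ be an integer. There is a classical dichotomy $d\pge b$ such that for all $q>0$,
\[
g_d(q)\le2Ne^{\psi_b(0)},\qquad g_d(q)\le\frac{11J}\theta e^{\psi_b(\theta)}q^\theta\quad\text{for }\theta\in\{\tfrac1J,\tfrac2J,\dots,1\}.
\]
\end{lemma}
\begin{proof}
Write $b=(\rho,\sigma)$ and $\hat\sigma=\sum_ke^kP_k$, so that $\hat\sigma/e\le\sigma\le\hat\sigma$. For each $\theta\in[0,1]$ we construct an operator $Y_\theta\ge\rho$ commuting with $\hat\sigma$. At the endpoints take $Y_1=\lambda(b)\hat\sigma$ and, by the pinching inequality, $Y_0=N\sum_kP_k\rho P_k$.

For $0<\theta<1$ let $E_m$ project onto the span of all $P_ku_i$ with $i\le m$. These projections increase with $m$, commute with $\hat\sigma$, and have rank at most $m$ in each block. The operator $\sum_{i\le m}|u_i\rangle\langle u_i|$ is supported in $E_m$ and bounded by $\sigma^\theta\le\hat\sigma^\theta$. So it is at most $\hat\sigma^\theta E_m$. Appending a zero to the list $(x_i)$ and summing by parts, we get
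\[
\rho\le Y_\theta:=\hat\sigma^\theta\sum_m(x_m-x_{m+1})E_m.
\]
In block $k$, the $i$th largest eigenvalue of $Y_\theta\hat\sigma^{-1}$ is at most $e^{-k/\alpha}x_i$. Thus the spectral subspace where $Y_\theta\hat\sigma^{-1}>t$ has $\hat\sigma$-weight at most
\[
\sum_i\ \sum_{k:\,e^k<(x_i/t)^\alpha}e^k\le2\big(e^{\psi_b(\theta)}/t\big)^\alpha.
\]
Integrating over $t$ gives
\[
g_{(Y_\theta,\hat\sigma)}(q)\le\int_0^\infty\min\big\{q,2(e^{\psi_b(\theta)}/t)^\alpha\big\}\,dt\le\frac2\theta e^{\psi_b(\theta)}q^\theta.
\]
The final bound also holds for $\theta=1$.

We combine these operators by a weighted harmonic mean,
\[
Y=\lim_{\epsilon\downarrow0}\Big(\frac12(Y_0+\epsilon I)^{-1}+\frac1{2J}\sum_{j=1}^J(Y_{j/J}+\epsilon I)^{-1}\Big)^{-1}.
\]
It commutes with $\hat\sigma$. Inversion reverses the operator order, so $Y\ge\rho$, $Y\le2Y_0$ and $Y\le2JY_{j/J}$. The dichotomy $d=(Y,\hat\sigma/e)$ has the required properties, since $4e<11$.
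\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
The lower bound is in Theorem~\ref{thm:preorder}. Rescale $\rho$ so that $R(a,b)=0$, and put $\psi=\psi_a\ge\psi_b$. Apply Lemma~\ref{lem:target} to $b^n$ with $J=\lceil\sqrt n\rceil$; here $N=O(n)$. By Theorem~\ref{thm:oneshot}(iii), it suffices to prove $g_d\le O(n)\,g_{a^n}$ uniformly in $q$.

Suppose $q=e^{-n\psi'(\theta)}$ for some $\theta\in[0,1]$. Choose $\tilde\theta\in\{1/J,\dots,1\}$ with $\theta\le\tilde\theta\le\theta+1/J$. Since $\psi''$ is bounded, Taylor's formula gives $e^{n\psi(\tilde\theta)}q^{\tilde\theta}\le Ce^{n\psi(\theta)}q^\theta$. Lemmas~\ref{lem:source} and~\ref{lem:target} then give
\[
\frac{g_d(q)}{g_{a^n}(q)}\le C'J\,\frac{1+\theta\sqrt n}{\tilde\theta}\le2C'J^2.
\]
For $q>e^{-n\psi'(0)}$ we have $g_{a^n}(q)\ge ce^{n\psi(0)}$ by monotonicity, while $g_d(q)\le2Ne^{n\psi(0)}$. For $q<e^{-n\psi'(1)}$ we have $g_{a^n}(q)\ge ce^{n\psi(1)}q/(1+\sqrt n)$ by concavity, while $g_d(q)\le11Je^{n\psi(1)}q$. The ratio is $O(n)$ in each case.
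\end{proof}

The exponent of $n$ in Theorem~\ref{thm:linear} is optimal. In the example below, a classical source and a pure target have functions $\psi$ that touch to high order. The target is then coherent across many scales at which the source has nothing to spare.

\begin{theorem}\label{thm:optimal}
For every $\epsilon\in(0,1)$ there are normalized state dichotomies $a,b$ with $R(a,b)=0$ and $\kappa(a^n,b^n)\ge n^{1-\epsilon}/200$ for all large $n$.
\end{theorem}
\begin{proof}
\emph{Construction.} Fix an integer $m>1/\epsilon$. Let $V_0$ be standard normal. Let $U_0$ be $\frac12$ minus a sum of independent standard exponential variables, whose number is an independent Poisson variable of mean $\frac12$. Then
\[
\log\E e^{uU_0}=\frac{u^2}{2(1+u)}.
\]
Let $V$ be distributed according to the $m$-point Gauss quadrature rule for $V_0$. Let $U$ be distributed according to the Gauss--Radau rule for $U_0$ with $m$ free nodes and the fixed node $\frac12$ \cite[Section~1.4]{Gau}. Both have finite support and reproduce the moments of $V_0$ and $U_0$, respectively, up to order $2m-1$.

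The errors $\E f(V_0)-\E f(V)$ and $\E f(U_0)-\E f(U)$ are means of the Hermite interpolation remainders
\[
\frac{f^{(2m)}(\cdot)}{(2m)!}\prod_i(x-x_i)^2\qquad\text{and}\qquad\frac{f^{(2m+1)}(\cdot)}{(2m+1)!}\big(x-\tfrac12\big)\prod_i(x-x_i)^2,
\]
where the $x_i$ are the respective free nodes. Since $U_0\le\frac12$, we get $\E e^{uV}\le\E e^{uV_0}$ and $\E e^{uU}\ge\E e^{uU_0}$ for $u\ge0$.

Let $a=(p,q)$ be classical, with $p_x=\Prob(U=x)$ and $q_x=e^{-x}p_x$. Let $b=(|\xi\rangle\langle\xi|,\sigma')$, with $\xi=\sum_x\Prob(V=x)^{1/2}|x\rangle$ and $\sigma'=\sum_xe^{-x}|x\rangle\langle x|$. Then
\[
\psi_b(\theta)=\log\E e^{\theta V}\le\frac{\theta^2}2\le(1-\theta)\log\E e^{\theta U/(1-\theta)}=\psi_a(\theta),
\]
with equality at $\theta=0$. Thus $R(a,b)=0$. To normalize, multiply $q$ and $\sigma'$ by the same small constant and put the missing weight on a new dimension where the first component vanishes. This changes neither $R$ nor the argument below, in which the constant cancels.

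\emph{Tail estimates.} Let $\Phi$ be the standard normal distribution function and $\mu(y)=e^{y^2/2}(1-\Phi(y))$. We use Cram\'er's theorem \cite[Chapter~VIII]{Pet}: a sum $S_n$ of i.i.d.\ bounded variables with mean zero, variance one and rate function $I$ satisfies
\[
\Prob(S_n>nx)=(1+o(1))\,\mu(x\sqrt n)\,e^{-nI(x)},
\]
uniformly for $0\le x\le x_n$ whenever $x_n\to0$. The Taylor coefficients of $I$ up to a given order depend only on the moments up to that order. Computing the rate functions of $V_0$ and $U_0$, we find
\[
I_V(\theta)=\tfrac12\theta^2+O(\theta^{2m}),\qquad I_U(\theta-\tfrac12\theta^2)=\tfrac12\theta^2+O(\theta^{2m}).
\]

Let $K=\lfloor n^{1-\epsilon}\rfloor$. For $1\le k\le K+1$ define $\theta_k$ by $1-\Phi(\theta_k\sqrt n)=4^{-k}$, and put $t_k=\theta_k-\theta_k^2/2$. Then $\theta_k=O(n^{-\epsilon/2})$, so $n\theta_k^{2m}\to0$ uniformly in $k$. Since $\mu$ decreases and $y\mu(y)$ increases, also $\mu(t_k\sqrt n)/\mu(\theta_k\sqrt n)\to1$. The sums $U_n,V_n$ of $n$ independent copies therefore satisfy, uniformly in $k$,
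\[
\Prob(V_n>n\theta_k)=(1+o(1))4^{-k},\qquad\Prob(U_n>nt_k)=(1+o(1))4^{-k}.
\]
The bound $\Phi'(y)\le(1+y)(1-\Phi(y))$ for $y\ge0$ gives, for large $n$,
\begin{equation}\label{eq:gaps}
4^k\le C\sqrt n\,e^{n\theta_k^2/2},\qquad n(t_{k+1}-t_k)\ge cn^{\epsilon/2}.
\end{equation}

\emph{The obstruction.} For $k\le K$ let $e_k$ be the normalized component of $\xi^{\otimes n}$ on which $n\theta_k<V_n\le n\theta_{k+1}$. Then $\langle e_k|\sigma'^{\otimes n}|e_k\rangle\le e^{-n\theta_k}$. The vector $\eta=\sum_{k=1}^K2^ke_k$ satisfies $|\langle\eta|\xi^{\otimes n}\rangle|^2\ge K^2/2$ for large $n$.

Let $T$ be admissible with $T(q^{\otimes n})\le\sigma'^{\otimes n}$. Cut $p^{\otimes n}$ into $K+1$ parts at the values $nt_1<\dots<nt_K$ of $U_n$, with intervals closed on the right. Let $\rho_0,\dots,\rho_K$ be the images of these parts under $T$. Then $\Tr\rho_j\le2\cdot4^{-j}$, and $\rho_j\le e^{nt_{j+1}}\sigma'^{\otimes n}$ for $j<K$. For $k\ge j+2$ and large $n$, \eqref{eq:gaps} gives
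\[
4^k\langle e_k|\rho_j|e_k\rangle\le C\sqrt n\,e^{-n(t_k-t_{j+1})}\le K^{-2}.
\]
Consequently
\[
\langle\eta|\rho_j|\eta\rangle^{1/2}\le\sum_k2^k\langle e_k|\rho_j|e_k\rangle^{1/2}\le\sqrt2\sum_{k\le j+1}2^{k-j}+1<7.
\]
So $\langle\eta|T(p^{\otimes n})|\eta\rangle\le49(K+1)$, and $\kappa(a^n,b^n)\ge K^2/(98(K+1))$.
\end{proof}

\section{Rates for probabilistic transformations}\label{sec:rates}

We turn to the operational consequences. In this section $a=(\rho,\sigma)$ and $b=(\rho',\sigma')$ are normalized dichotomies. We write
\[
D_\alpha(a)=\frac{\log\Qr(a)}{\alpha-1}=\frac{\psi_a(\theta)}\theta
\]
for the regularized sandwiched R\'enyi divergence. Fix a rate $k>0$ and put $m=\lfloor kn\rfloor$.

\subsection{Strong converse exponents}

\begin{corollary}\label{cor:exp}
For $s\ge0$ let $p_n$ be the supremum of all $p$ for which an admissible map satisfies $T(\rho^{\otimes n})\ge p\rho'^{\otimes m}$ and $T(\sigma^{\otimes n})\le e^{-ns}\sigma'^{\otimes m}$. Then
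\[
-\log p_n=n\sup_{\alpha>1}\frac{\alpha-1}\alpha\big[s-D_\alpha(a)+kD_\alpha(b)\big]+O(\log^2n).
\]
If $a$ and $b$ are pairs of channels, the same formula holds when the copies of the source, of the target, or of both are used sequentially.
\end{corollary}
\begin{proof}
Apply \eqref{eq:main} to the target $(1,e^{-ns})b^m$.

Sequential use of $n$ copies is described by the dichotomy $a^{[n]}=a_1\cdots a_n$, where $a_j$ is $a$ placed in round $j$ and the other rounds are trivial. Trivial rounds do not change the set of tests. Hence $\psi_{a^{[n]}}=n\psi_a$ by Theorem~\ref{thm:spectrum}, and $L(a^{[n]})\le nL(a)$. The same holds for $b^{[m]}$. Every parallel test is also a sequential test, so $g_{a^{[n]}}\ge g_{a^n}$. The proof of \eqref{eq:main} uses nothing else about the source and the target.
\end{proof}

For states, the leading term is the exponent found in \cite{PVW}. For a pair of channels $a$ and the trivial target $b=1$, it is the strong converse exponent of channel discrimination \cite{FF}.

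\subsection{Success probability tending to one}

With $s=0$, Corollary~\ref{cor:exp} shows that $p_n$ decays exponentially at every rate above
\[
k^*=\inf_{\alpha>1}\frac{D_\alpha(a)}{D_\alpha(b)}.
\]
Below this rate we use one further known fact. If $a$ is a pair of states or of channels, then
\begin{equation}\label{eq:stein}
g_{a^n}(e^{-nx})\to1\qquad\text{for every }x<D_1(a):=\lim_{\alpha\downarrow1}D_\alpha(a).
\end{equation}
For states this is the direct part of Stein's lemma \cite{HP}. For channels it combines the achievability of the regularized relative entropy \cite{WWc} with the theorem that this quantity equals $D_1(a)$ \cite{GJL,WY,SS,ZW}.

\begin{theorem}\label{thm:one}
Let $a$ be a normalized dichotomy of states or of channels, and let $b$ be a normalized dichotomy with $\rho'\ne\sigma'$. If $0<k<k^*$, there are admissible maps with
\[
T_n(\rho^{\otimes n})\ge(1-o(1))\rho'^{\otimes m},\qquad T_n(\sigma^{\otimes n})\le\sigma'^{\otimes m}.
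\]
If $a$ and $b$ are pairs of states, $T_n$ can be chosen trace preserving with $T_n(\sigma^{\otimes n})=\sigma'^{\otimes m}$.
\end{theorem}
\begin{proof}
We prepare the bulk of the target from a single test, and the remainder by Theorem~\ref{thm:oneshot}.

The number $D_1(b)$ is positive, being at least the relative entropy of $\rho'/\Tr\rho'$ and $\sigma'/\Tr\sigma'$. Choose $x$ with $kD_1(b)<x<D_1(a)$, and $\theta_0\in(0,1)$ with $k\psi_b(\theta_0)<\theta_0x$. Put $q_0=e^{-nx}$ and
\[
c=\min\{\theta_0x-k\psi_b(\theta_0),\ (k^*-k)\psi_b(\theta_0)\}>0.
\]
Let $q\le q_0$. For $\theta\ge\theta_0$ we have $k\psi_b(\theta)\le\psi_a(\theta)-c$. For $\theta<\theta_0$, convexity gives $\psi_a(\theta)\ge\theta x$, and so
\[
G_{b^m}(q)\le e^{-cn}(q/q_0)^{\theta_0}\le e^{-cn}(q/q_0)^\theta\le e^{-cn}e^{n\psi_a(\theta)}q^\theta.
\]
Together the two cases show that
\begin{equation}\label{eq:gap}
g_{b^m}(q)\le e^{-cn}G_{a^n}(q)\qquad(q\le q_0).
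\end{equation}
In particular, $\delta:=g_{b^m}(q_0)\le e^{-cn}$.

By Lemma~\ref{lem:split}, $(\rho'^{\otimes m})^{1/2}=y+z$ with $yy^*\le(\delta/q_0)\sigma'^{\otimes m}$ and $\norm{zz^*}\le\delta$. The function $X\mapsto\norm{XX^*}^{1/2}=\max_\Pi\norm{\Pi^{1/2}X}_2$ is a norm, so $\norm{yy^*}\le(1+\sqrt\delta)^2$. Let $\Pi$ be an optimal test for $a^n$ at $q_0$, and define
\[
T'(X)=\Tr(\Pi X)\,\frac{yy^*}{(1+\sqrt\delta)^2}.
\]
Then $T'(\sigma^{\otimes n})\le\sigma'^{\otimes m}$, and $T'(\rho^{\otimes n})=(1-o(1))yy^*$ by \eqref{eq:stein}.

If $z\ne0$, consider the dichotomy $b_z=(zz^*,\sigma'^{\otimes m})$. Its testing curve is at most $\delta$. For $q\le q_0$, the inequality $zz^*\le2\rho'^{\otimes m}+2yy^*$ and concavity give
\[
g_{b_z}(q)\le2g_{b^m}(q)+2q\delta/q_0\le4g_{b^m}(q).
\]
By \eqref{eq:gap} and Proposition~\ref{prop:curve}, $g_{b_z}\le4e^{-cn+\epsilon_n(a)}g_{a^n}$ everywhere. Moreover $L(b_z)=O(n)$. Indeed, if $\nu$ is the least nonzero eigenvalue of $\sigma'$, then
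\[
zz^*\le\Tr(zz^*)\,\nu^{-m}\sigma'^{\otimes m}\le\norm{zz^*}\,(\dim\Hs'/\nu)^m\sigma'^{\otimes m}.
\]
For large $n$, Theorem~\ref{thm:oneshot}(i) therefore provides an admissible map with $T''(\rho^{\otimes n})\ge n^2zz^*$ and $T''(\sigma^{\otimes n})\le\sigma'^{\otimes m}$. If $z=0$, take $T''=0$.

The mixture $T_n=(1-\frac1n)T'+\frac1nT''$ has the required properties, because
\[
\rho'^{\otimes m}\le\big(1+\tfrac1n\big)(yy^*+nzz^*).
\]
For states, add to $T_n$ the map $X\mapsto(\Tr X-\Tr T_n(X))\tau$. Here $\tau$ is the state proportional to $\sigma'^{\otimes m}-T_n(\sigma^{\otimes n})$, or any state if this difference vanishes.
\end{proof}

\end{document}
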